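\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,mathtools}
\allowdisplaybreaks

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Persistent Oscillation of the Proportional-Integral Projected Gradient Method in Second-Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a conic optimization problem has a bounded domain, the differences of consecutive primal iterates of the proportional-integral projected gradient method (PIPG) tend to zero. We show that this guarantee cannot be improved to convergence of the iterates, even for second-order cone programs. We give a solvable program with five three-dimensional cones, six equations, and no Lagrange multiplier. For every constant step size in the standard range and an open set of initial values, the \(j\)-th iterate moves along the segment of solutions like \(\cos(\frac12\ln j)\). The averaged iterates also oscillate, as do the primal iterates on an infeasible variant and those of a Douglas-Rachford splitting. Larger second-order cone programs replace \(\ln j\) by any iterated logarithm. On semialgebraic domains in \(\R^5\), the phase can instead grow like \(j^\vartheta\) for any rational \(\vartheta\in(0,\frac12)\). We prove that no bounded domain allows an exponent above \(\frac12\).
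\end{abstract}

\section{Introduction}
We consider conic optimization problems of the form
\begin{equation}\label{opt: conic}
\begin{array}{ll}
\underset{z}{\mbox{minimize}} & \frac12 z^\top Pz+q^\top z\\
\mbox{subject to} & Hz-g\in\K,\enskip z\in\D.
\end{array}
\end{equation}
Here \(P\in\R^{n\times n}\) is symmetric positive semidefinite, \(H\in\R^{m\times n}\), \(\K\) is a closed convex cone, and \(\D\) is a convex set, which we take to be compact.

Yu and Topcu \cite{yu2021} showed that the proportional-integral projected gradient method (PIPG) detects infeasibility of \eqref{opt: conic} through the differences of its primal iterates \(z^j\) and dual iterates \(w^j\). For compact \(\D\), their theorem gives \(z^{j+1}-z^j\to0\) and \(w^{j+1}-w^j\to\overline w\). A nonzero \(\overline w\) certifies infeasibility. If \(\overline w=0\), the optimality conditions hold asymptotically, and their algorithm returns its last primal iterate.

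This theorem does not say that \(z^j\) converges, although there are reasons to expect it. Convergence holds whenever a primal-dual solution exists. For linear programs over a bounded domain, it holds even when the constraints are infeasible \cite{applegate}. Moreover, the sets used in practice are usually semialgebraic, and this property rules out endless oscillation for a large class of descent methods \cite{attouch}.

We show that \(z^j\) can oscillate forever on a second-order cone program. Our example has a linear objective and six equations. Its domain is a product of five truncated cones, each a rotated copy of the set onto which the quadrotor thrust is projected in \cite{yu2021}. For every step size allowed in \cite{yu2021} and an open set of initial values, the iterates sweep a segment of optimal solutions with phase \(\frac12\ln j\) (Theorem~\ref{thm: main}).

We then ask how slow and how fast such an oscillation can be, again for open sets of initial values. On products of truncated second-order cones, the phase can be any iterated logarithm (Theorem~\ref{thm: slow}). On compact semialgebraic domains in \(\R^5\), it can have order \(j^\vartheta\) for any rational \(\vartheta\in(0,\frac12)\), and no compact domain allows \(\vartheta>\frac12\) (Theorem~\ref{thm: fast}).

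Section~\ref{sec: prelim} recalls PIPG and the known convergence results. Section~\ref{sec: main} presents the examples and the matching bound. Section~\ref{sec: app} applies them to averaged iterates, infeasible problems, and the Douglas-Rachford splitting method (DRS). Section~\ref{sec: concl} lists open questions.

\section{Preliminaries and related work}\label{sec: prelim}

\subsection{Notation and preliminaries}
We write \([z]_l\) for the \(l\)-th entry of \(z\), and \(\norm{\cdot}\) for the Euclidean norm and the induced matrix norm. For a closed convex set \(\D\), the symbols \(\pi_\D\), \(d(\cdot|\D)\), and \(N_\D\) denote its projection, distance function, and normal cone. The polar of \(\K\) is \(\K^\circ\). The imaginary unit is \(\ii\), and \(\ln_r\) is the \(r\)-fold composition of \(\ln\). We let
\[
\U\coloneqq\{a\in\R_+^2\times\R \mid [a]_3^2\le2[a]_1[a]_2,\ \norm{a}\le5\}.
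\]
This is a circular cone of half-angle \(\pi/4\) intersected with a ball, so \(\pi_\U\) has a closed form.

Functions of the real variable \(t\) need only be defined for large \(t\). We call \(F\) \emph{negligible} if \(\norm{F(t)}\le h(t)\) for all large \(t\), where \(h\) is nonincreasing and integrable. We write \(F\simeq G\) if \(F-G\) is negligible. If \(F\) is negligible, then so is \(t\mapsto F(\ln t)/t\).

\subsection{Convergence of PIPG and related methods}
Starting from \(\xi^1=(z^1,v^1)\), PIPG computes
\begin{equation}\label{eqn: pipg}
\begin{aligned}
w^{j+1}&=\pi_{\K^\circ}[v^j+\alpha(Hz^j-g)],\\
z^{j+1}&=\pi_\D[z^j-\alpha(Pz^j+q+H^\top w^{j+1})],\\
v^{j+1}&=w^{j+1}+\alpha H(z^{j+1}-z^j).
\end{aligned}
\end{equation}
We abbreviate this as \(\xi^{j+1}=T(\xi^j)\), where \(\xi^j=(z^j,v^j)\). The step size condition below is equivalent to that of \cite{yu2021}.

\begin{assumption}\label{asp: general}
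Matrix \(P\) is symmetric positive semidefinite, \(\D\) is nonempty, compact, and convex, and \(\K\) is a nonempty closed convex cone. The step size \(\alpha>0\) satisfies \(\alpha^2\norm{H}^2+\frac\alpha2\norm{P}<1\).
\end{assumption}

\begin{lemma}\cite[Prop.~1, Thm.~1]{yu2021}\label{lem: known}
Under Assumption~\ref{asp: general}, there is \(\gamma\in(\frac12,1)\) such that, for all \(\xi,\xi'\),
\begin{multline}\label{eqn: averaged}
\norm{T(\xi)-T(\xi')}^2\le\norm{\xi-\xi'}^2\\
-\tfrac{1-\gamma}{\gamma}\norm{T(\xi)-\xi-T(\xi')+\xi'}^2.
\end{multline}
Moreover, \(z^{j+1}-z^j\to0\), and \(w^{j+1}-w^j\) has a limit \(\overline w\). If \eqref{opt: conic} is feasible, then \(\overline w=0\) and
\begin{equation}\label{eqn: residuals}
\begin{aligned}
d(-Pz^j-q-H^\top w^j|N_\D(z^j))&\to0,\\
d(Hz^j-g|N_{\K^\circ}(w^j))&\to0.
\end{aligned}
\end{equation}
\end{lemma}

\subsubsection{Convergence of the primal iterates}
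If \(P=0\), then \eqref{eqn: pipg} is the primal-dual hybrid gradient method (PDHG) \cite{chambolle}. Applegate et al.\ \cite{applegate} proved that its primal iterates converge on linear programs that are primal infeasible and dual feasible. Jiang, Moursi, and Vavasis \cite{jiang} proved convergence results for infeasible quadratic programs and for ellipsoid separation. Bauschke and Moursi \cite{bauschke} proved convergence of the primal, or shadow, sequence of DRS on possibly inconsistent problems. In all these settings the minimal-displacement vector is attained.

Less is known when no multiplier exists. Malitsky \cite{malitsky} showed that, for linear equality constraints and a bounded solution set, the cluster points of the averaged PDHG iterates are solutions. Ryu, Liu, and Yin \cite{ryu} analyzed the objective values of DRS under strong duality. Our example shows that neither conclusion can be strengthened to convergence of the sequence.

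\subsubsection{Examples and rates}
Bolte and Pauwels \cite{bolte} constructed nonconvergent sequences for several other convex optimization methods by smooth interpolation. Tao \cite{tao} gave a spiraling example for a variable-smoothing splitting method. We know of no earlier semialgebraic convex program on which the bounded primal iterates of PDHG or DRS, with standard constant steps, fail to converge.

Rates of order \(j^{-1/2}\) for the differences are known when the minimal-displacement vector is attained \cite{liu,applegate,park}. Their sharpness has been shown on infinite-dimensional problems \cite{davis} and on problems that depend on the iteration count \cite{lu}. Theorem~\ref{thm: fast} replaces attainment by compactness of \(\D\), and each of its examples is a fixed problem in five variables.

\subsubsection{Ideas used in the proofs}
We use three classical ideas. Proximal steps that are square summable but not summable do not damp out a planar rotation; see the survey \cite{peypouquet}. Orbits of a nonexpansive map stay close to almost-orbits \cite{miyadera,peypouquet}. Convergence of the distances to several reference points identifies a limit \cite{opial}. The new ingredient is a conic program that generates such decaying steps by itself, although \(\alpha\) is constant.

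\section{Oscillation of the primal iterates}\label{sec: main}
We first reduce the study of PIPG to the construction of three curves. All our examples satisfy the following assumption.

\begin{assumption}\label{asp: linear}
We have \(P=0\), \(\K=\{0\}\), \(\norm{H}\ge1\), and \(0<\alpha\norm{H}\le1\). Set \(\D\) is nonempty, compact, and convex.
\end{assumption}

Under Assumption~\ref{asp: linear}, the map \(T\) is nonexpansive. This follows from \eqref{eqn: averaged} if \(\alpha\norm{H}<1\), and by continuity in \(\alpha\) if \(\alpha\norm{H}=1\).

\begin{definition}\label{def: curve}
An \emph{approximate trajectory} is a \(C^2\) curve \(\hat\xi(t)=(\hat z(t),\hat v(t))\) in \(\D\times\R^m\) such that
\begin{subequations}
\begin{align}
d(-\hat z'-q-H^\top\hat v\,|\,N_\D(\hat z))&\simeq0,\label{eqn: primal flow}\\
\hat v'-(H\hat z-g)&\simeq0,\label{eqn: dual flow}\\
\hat\xi''&\simeq0.\label{eqn: acceleration}
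\end{align}
\end{subequations}
It is \emph{quiet} if \(q^\top\hat z\) and \(H\hat z-g\) tend to zero and have negligible derivatives.
\end{definition}

\begin{definition}\label{def: family}
Let \(\Phi\) be a \(C^1\) function with \(\Phi\to\infty\) and \(\Phi'\to0\). Three approximate trajectories \(\hat\xi_\zeta\), \(\zeta\in\{0,1,\ii\}\), form a \emph{rotating family with phase \(\Phi\)} if there are \(e_z\in\R^n\) and \(e_v\in\R^m\) with \(\norm{e_z}=\norm{e_v}>0\) such that \(\langle e_z,\hat z_0(t)\rangle\to0\) and
\[
\hat\xi_\zeta(t)-\hat\xi_0(t)=J\big(\zeta\exp(\ii\Phi(t))\big)+o(1),
\]
where \(J(\zeta)\coloneqq((\re\zeta)e_z,(\im\zeta)e_v)\). The family is quiet if all three curves are.
\end{definition}

Neither definition involves \(\alpha\). A rotating family nevertheless determines the behavior of PIPG along \(e_z\).

\begin{proposition}\label{prop: rotation}
Suppose that Assumption~\ref{asp: linear} holds and that a rotating family with phase \(\Phi\) exists. For every \(\xi^1\) there are \(\rho\ge0\) and \(\varphi\in\R\) such that
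\begin{equation}\label{eqn: cosine}
\ell(z^j)\coloneqq\frac{\langle e_z,z^j\rangle}{\norm{e_z}^2}=\rho\cos(\Phi(\alpha j)+\varphi)+o(1).
\end{equation}
Further, there are \(t_0\) and a function \(\eta(t)\to0\), both independent of \(\alpha\) and \(\xi^1\), such that
\begin{equation}\label{eqn: amplitude}
\rho\ge1-\frac{\lVert\xi^1-\hat\xi_1(t)\rVert+\eta(t)}{\norm{e_z}}\quad\text{for all }t\ge t_0.
\end{equation}
In particular, \(\rho\ge\frac12\) on an open ball of initial values that does not depend on \(\alpha\).
\end{proposition}
\begin{proof}
See Appendix~\ref{app: rotation}.
\end{proof}

\subsection{A program with five cones}
Let \(z=(a_+,a_-,b_+,b_-,c)\) range over \(\D=\U^5\), and let \(Y(z)\coloneqq[b_+]_2+[b_-]_2+[c]_2\). For \(M\in\R\), consider
\begin{equation}\label{opt: five}
\begin{array}{ll}
\mbox{minimize} & \sum_\pm\big(\frac12[a_\pm]_2-[b_\pm]_3\big)-[c]_3+MY(z)\\[2pt]
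\mbox{subject to} & Y(z)=0,\enskip [b_+]_2-[b_-]_2=0,\\
& [b_+]_1-[a_+]_3=0,\enskip [b_-]_1-[a_-]_3=0,\\
& [a_+]_1+[a_-]_1=2,\enskip [c]_1=2,\enskip z\in\U^5.
\end{array}
\end{equation}
We obtain \(H\) and \(g\) by scaling the six equations, in this order, to have rows of unit norm, as in the experiments of \cite{yu2021}. The rows are orthogonal, so \(HH^\top=I\). Hence Assumption~\ref{asp: general} holds exactly when \(0<\alpha<1\).

At a feasible point, \(Y(z)=0\) forces the last two entries of \(b_+\), \(b_-\), and \(c\) to vanish. The objective then equals \(\frac12([a_+]_2+[a_-]_2)\ge0\). Therefore the optimal value is zero, and the solutions are the points \(z^\star(s)\), \(s\in[-1,1]\), given by
\[
a_\pm=(1\pm s,0,0),\quad b_\pm=0,\quad c=(2,0,0).
\]

\begin{lemma}\label{lem: five}
For \(M=0\), optimization \eqref{opt: five} has a quiet rotating family with phase \(\frac12\ln t\), \(\norm{e_z}=\sqrt2\), and \(\ell(z)=\frac12([a_+]_1-[a_-]_1)\). With \(s+\ii\omega=\zeta\exp(\frac\ii2\ln t)\), it satisfies
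\begin{equation}\label{eqn: five curve}
\begin{aligned}
\hat z_\zeta(t)&=z^\star(s)+o(1),\\
\hat v_\zeta(t)&=\big(\sqrt3(t^{1/3}+\tfrac12),\sqrt2\,\omega,0,0,0,0\big)+o(1).
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app: five}.
\end{proof}

Proposition~\ref{prop: rotation} and Lemma~\ref{lem: five} yield our main result.

\begin{theorem}\label{thm: main}
Apply PIPG to \eqref{opt: five} with \(0<\alpha<1\).
\begin{enumerate}
\item For every \(M\) and every initial value, there are \(\rho\in[0,1]\) and \(\varphi\in\R\) such that
\[
z^j=z^\star\big(\rho\cos(\tfrac12\ln j+\varphi)\big)+o(1).
\]
The cluster set of \(z^j\) is \(\{z^\star(s)\mid |s|\le\rho\}\).
\item For every \(M\), there is an open ball of initial values, independent of \(\alpha\), on which \(\rho\ge\frac12\).
\item For every \(\epsilon>0\), there is an integer \(M\) such that, for all \(\alpha\in(0,1)\) and all initial values,
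\[
\rho\ge1-\epsilon-\tfrac1{\sqrt2}\norm{(z^1-z^\star(1),v^1)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The term \(MY(z)\) has the same effect on \(z^j\) as adding \(\sqrt3M\) to \([v^1]_1\). We may therefore take \(M=0\) in the first two statements. Proposition~\ref{prop: rotation} and Lemma~\ref{lem: five} give \(\ell(z^j)=\rho\cos(\frac12\ln j+\varphi)+o(1)\), with \(\rho\ge\frac12\) on an open ball. Since \(\ell(z^\star(s))=s\), it remains to show that every cluster point is optimal.

By \eqref{eqn: residuals}, \(Hz^j-g\to0\). Testing the first limit in \eqref{eqn: residuals} against the bounded vector \(z^\star(0)-z^j\) gives
\[
q^\top z^j\le-\langle w^j,Hz^j-g\rangle+o(1).
\]
The sequence \(w^j-v^j\) is bounded. Hence \eqref{eqn: five curve} and Lemma~\ref{lem: tracking} in Appendix~\ref{app: rotation} show that \([w^j]_1\to+\infty\), while the other entries of \(w^j\) stay bounded. Since \([Hz-g]_1\ge0\) on \(\D\), we get \(\limsup q^\top z^j\le0\), as required.

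For the third statement, let \(M\to\infty\) through integers for which \(t=(M-\frac12)^3\) satisfies \(\exp(\frac\ii2\ln t)\to1\). Such integers exist because \(\ln(M-\frac12)\) diverges with vanishing increments. By \eqref{eqn: five curve}, the distance from \(\hat\xi_1(t)\) to \((z^\star(1),(\sqrt3M,0,\ldots,0))\) tends to zero. The claim follows from \eqref{eqn: amplitude}.
\end{proof}

By the third statement, PIPG can start at an exact solution with \(v^1=0\), leave it, and then cross almost the whole solution set infinitely often. Meanwhile, every quantity in the stopping test of \cite{yu2021} tends to zero.

Optimization \eqref{opt: five} has no duality gap, because \(\D\) is compact, but it has no Lagrange multiplier. This is unavoidable in a feasible example. A primal-dual solution would be a fixed point of \(T\), and \eqref{eqn: averaged} would then imply convergence.

\begin{remark}
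The following calculation explains the construction and is not used in the proofs. Let \(M=0\), and attach multipliers \(u\) and \(\omega\) to the first two equations of \eqref{opt: five}. For large \(u\), bounded \(\omega\), and fixed \(s=\ell(z)\), minimizing the Lagrangian under the remaining constraints gives
\begin{multline*}
-\frac1u-\frac{1+s}{4(u+\omega)^2}-\frac{1-s}{4(u-\omega)^2}\\
=-\frac1u-\frac1{2u^2}+\frac{s\omega}{u^3}+O(u^{-4}).
\end{multline*}
The first term makes \(u\) grow like \(j^{1/3}\). The term \(s\omega/u^3\) then rotates \((s,\omega)\) by angles of order \(1/j\), which are not summable. The damping has order \(u^{-4}\), that is, \(j^{-4/3}\), which is summable.
\end{remark}

\subsection{Slower oscillations}
The mechanism behind \eqref{opt: five} can be attached to the objective and to every equation of another program. The larger program then reproduces the original one in logarithmic time.

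\begin{lemma}\label{lem: slowdown}
Consider an instance of \eqref{opt: conic} with \(P=0\), \(\K=\{0\}\), \(\D=\U^N\), and \(m\) equations. Suppose that it has a quiet rotating family with phase \(\Phi(t)\). Then some instance of the same form, with \(N+4m+5\) cones, \(5m+6\) equations, and \(\norm{H}\ge1\), has a quiet rotating family with phase \(\Phi(\ln t)\).
\end{lemma}
\begin{proof}
See Appendix~\ref{app: slowdown}.
\end{proof}

\begin{theorem}\label{thm: slow}
For every integer \(r\ge1\), there are a feasible instance of \eqref{opt: conic} with \(P=0\), \(\K=\{0\}\), \(\D=\U^N\), \(N<2\cdot5^r\), and a linear function \(\ell\), with the following property. Whenever \(0<\alpha\norm{H}\le1\), every run of PIPG satisfies
\[
\ell(z^j)=\rho\cos(\tfrac12\ln_rj+\varphi)+o(1)
\]
for some \(\rho\ge0\) and \(\varphi\). On an open ball of initial values, \(\rho\ge\frac12\).
\end{theorem}
\begin{proof}
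Start from Lemma~\ref{lem: five} and apply Lemma~\ref{lem: slowdown} \(r-1\) times. The result has \(m=\frac32(5^r-1)\) equations and \(m-r\) cones. It is feasible because \(\D\) is compact and \(H\hat z-g\to0\). Now apply Proposition~\ref{prop: rotation}, and note that \(\ln_r(\alpha j)-\ln_rj\) converges.
\end{proof}

\subsection{The fastest oscillations}
To obtain fast oscillations, we replace the second-order cones by a set defined through other powers.

\begin{lemma}\label{lem: fast}
For every rational \(\vartheta\in(0,\frac12)\), there is a feasible instance of \eqref{opt: conic} with \(P=0\), \(\K=\{0\}\subset\R^2\), \(\norm{H}=\sqrt3\), and a compact convex semialgebraic \(\D\subset\R^5\), that has a rotating family with phase \(\Phi(t)\sim Ct^\vartheta\), where \(C>0\).
\end{lemma}
\begin{proof}
See Appendix~\ref{app: fast}.
\end{proof}

\begin{theorem}\label{thm: fast}
Let \(\Lambda_k\coloneqq\sum_{j=1}^k\norm{z^{j+1}-z^j}\).
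\begin{enumerate}
\item Under Assumption~\ref{asp: general}, every run of PIPG satisfies
\[
\norm{z^{j+1}-z^j}+\norm{w^{j+1}-w^j-\overline w}=O(j^{-1/2}).
\]
In particular, \(\Lambda_k=O(k^{1/2})\).
\item On the instance of Lemma~\ref{lem: fast}, for \(0<\alpha\norm{H}\le1\) and an open ball of initial values, \eqref{eqn: cosine} holds with \(\rho\ge\frac12\), and \(\liminf_k k^{-\vartheta}\Lambda_k>0\).
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement is proved in Appendix~\ref{app: rate}. For the second, apply Proposition~\ref{prop: rotation}. Every sufficiently late half-period of the cosine adds at least \(\rho\norm{e_z}\) to the path length. The first \(k\) iterations contain \(\Phi(\alpha k)/\pi+O(1)\) half-periods.
\end{proof}

Thus no exponent larger than \(\frac12\) is valid in the bound on \(\norm{z^{j+1}-z^j}\), even if the constant may depend on the problem. Conversely, the first \(k\) iterates can contain only \(O(k^{1/2})\) oscillations of a fixed amplitude.

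\section{Applications to related sequences and problems}\label{sec: app}

\subsection{Averaged iterates}
The guarantees in \cite{malitsky,yu2022} concern averages of the iterates. Consider positive weights \(\mu_j\), and let \(\Gamma_k=\sum_{j\le k}\mu_j\) and \(\tilde z^k=\Gamma_k^{-1}\sum_{j\le k}\mu_jz^j\). Suppose that \(\nu\ln\Gamma_j-\frac12\ln_rj\) converges for some \(\nu>0\). This covers uniform and polynomial weights with \(r=1\), and the weights \(\mu_j=1/j\) with \(r=2\).

On the instance of Theorem~\ref{thm: slow}, which is \eqref{opt: five} if \(r=1\), we then have \(\ell(z^j)=\re(\zeta\Gamma_j^{\ii\nu})+o(1)\) for some \(\zeta\) with \(|\zeta|=\rho\). Since \(\Gamma_j\to\infty\) and \(\Gamma_{j-1}/\Gamma_j\to1\),
\[
\Gamma_j^{1+\ii\nu}-\Gamma_{j-1}^{1+\ii\nu}=(1+\ii\nu)\mu_j\big(\Gamma_j^{\ii\nu}+o(1)\big).
\]
Summing over \(j\) gives
\[
\ell(\tilde z^k)=\re\frac{\zeta\,\Gamma_k^{\ii\nu}}{1+\ii\nu}+o(1).
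\]
Hence the averages oscillate with amplitude \(\rho/\sqrt{1+\nu^2}\). On \eqref{opt: five}, uniform averaging only multiplies the amplitude by \(2/\sqrt5\).

\subsection{Infeasible problems}
To any of our examples, append a variable \(a_0\in\U\) with zero cost and the equation \([a_0]_1=-1\). This leaves \(\norm{H}\) and the iterates of the original variables unchanged. The new entry of \(v^j\) increases by at least \(\alpha\) per iteration, so \(\overline w\ne0\).

PIPG therefore detects infeasibility, while its bounded primal iterates have no limit for an open set of initial values. The convergence proved for infeasible linear and quadratic programs \cite{applegate,jiang} does not extend to second-order cone programs.

\subsection{Douglas-Rachford splitting}
Split \eqref{opt: five} into its objective restricted to \(\D\) and the indicator function of \(\mathbb A=\{z\mid Hz=g\}\). With unit parameters, DRS reads
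\begin{equation}\label{eqn: drs}
\begin{aligned}
z^{j+1}&=\pi_\D[\psi^j-q],\\
\psi^{j+1}&=\psi^j+\pi_{\mathbb A}[2z^{j+1}-\psi^j]-z^{j+1}.
\end{aligned}
\end{equation}
Run PIPG with \(\alpha=1\), and set \(\psi^j=z^j-H^\top(v^j+Hz^j-g)\). The first line of \eqref{eqn: drs} then holds. Since \(HH^\top=I\), we have \(H\psi^j=g-v^j\) and \(\pi_{\mathbb A}[z]=z-H^\top(Hz-g)\). Both sides of the second line therefore equal
\[
z^{j+1}-H^\top\big(v^j+2(Hz^{j+1}-g)\big).
\]
The map \(\xi^1\mapsto\psi^1\) is affine and onto, and Assumption~\ref{asp: linear} allows \(\alpha=1\). Proposition~\ref{prop: rotation} and Lemma~\ref{lem: five} thus show that, for an open set of \(\psi^1\), the shadow sequence \(z^j\) of \eqref{eqn: drs} does not converge.

\section{Conclusions}\label{sec: concl}
The vanishing of the primal differences of PIPG cannot be strengthened to convergence of the primal iterates, even on a small solvable second-order cone program. On compact domains, it can be strengthened to the rate \(O(j^{-1/2})\), and this exponent is optimal.

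Several questions remain. We proved oscillation for open sets of initial values; does it occur on \eqref{opt: five} for almost every initial value? Can the exponent \(\frac12\) be approached when \(\D\) is a product of truncated second-order cones? How few such cones suffice for oscillation?

\appendices

\section{Proof of Proposition~\ref{prop: rotation}}\label{app: rotation}
We first show that PIPG follows any approximate trajectory.

\begin{lemma}\label{lem: tracking}
Suppose that Assumption~\ref{asp: linear} holds and that \(\hat\xi\) is an approximate trajectory. There are \(t_0\) and \(\eta(t)\to0\), independent of \(\alpha\) and \(\xi^1\), with the following property. If \(t_1\ge t_0\) and \(t_j=t_1+\alpha(j-1)\), then \(\lVert\xi^j-\hat\xi(t_j)\rVert\) converges, and its limit is at most \(\lVert\xi^1-\hat\xi(t_1)\rVert+\eta(t_1)\).
\end{lemma}
\begin{proof}
Let \(h\) be a nonincreasing integrable bound, valid for \(t\ge t_0\), on the three quantities in \eqref{eqn: primal flow}--\eqref{eqn: acceleration}. Fix \(t\ge t_0\), and put \(\tau=t+\alpha\) and \((z^+,v^+)=T(\hat\xi(t))\). Since \(\alpha\le1\), Taylor's formula shows that the vectors
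\begin{align*}
\delta_0&=\hat z(t)-\hat z(\tau)+\alpha\hat z'(\tau),\\
\delta_1&=\hat v(\tau)-\hat v(t)-\alpha(H\hat z(t)-g),\\
\delta_2&=\hat v(\tau)-\hat v(t)-\alpha(H\hat z(\tau)-g)
\end{align*}
satisfy \(\norm{\delta_0}\le\alpha h(t)\) and \(\norm{\delta_1},\norm{\delta_2}\le2\alpha h(t)\).

By \eqref{eqn: primal flow}, there is \(\delta_3\) with \(\norm{\delta_3}\le h(t)\) such that
\[
\hat z(\tau)=\pi_\D\big[\hat z(\tau)-\alpha(\hat z'(\tau)+q+H^\top\hat v(\tau)+\delta_3)\big].
\]
By \eqref{eqn: pipg},
\[
z^+=\pi_\D\big[\hat z(t)-\alpha(q+H^\top(\hat v(\tau)-\delta_1))\big].
\]
The two arguments differ by \(\delta_0+\alpha H^\top\delta_1+\alpha\delta_3\), so \(\norm{z^+-\hat z(\tau)}\le4\alpha h(t)\). Next, \(v^+=\hat v(t)+\alpha(Hz^+-g)\) gives
\[
v^+-\hat v(\tau)=\alpha H(z^+-\hat z(\tau))-\delta_2,
\]
which has norm at most \(6\alpha h(t)\).

Since \(T\) is nonexpansive, \(d_j=\lVert\xi^j-\hat\xi(t_j)\rVert\) satisfies \(d_{j+1}\le d_j+10\alpha h(t_j)\). These increments sum to at most \(\eta(t_1)\coloneqq10\big(h(t_1)+\int_{t_1}^\infty h\big)\). Both claims follow.
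\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: rotation}]
Take \(t_0\) and \(\eta\) valid for all three curves, and fix \(t_1\ge t_0\). By Lemma~\ref{lem: tracking}, the norm of \(\delta^j=\xi^j-\hat\xi_0(t_j)\) converges. Write the orthogonal projection of \(\delta^j\) onto the range of \(J\) as \(J(\zeta_j\exp(\ii\Phi(t_j)))\). Since \(J/\norm{e_z}\) is an isometry, for \(\zeta\in\{1,\ii\}\) we have
\begin{multline*}
\lVert\xi^j-\hat\xi_\zeta(t_j)\rVert^2\\
=\norm{\delta^j}^2+\norm{e_z}^2\big(1-2\re(\overline\zeta\zeta_j)\big)+o(1).
\end{multline*}
The left side converges by Lemma~\ref{lem: tracking}. Hence \(\zeta_j\) converges to some \(\rho\exp(\ii\varphi)\).

Now \(\ell(z^j)=\re(\zeta_j\exp(\ii\Phi(t_j)))+o(1)\) and \(\Phi(t_j)-\Phi(\alpha j)\to0\), which gives \eqref{eqn: cosine}. In particular, \(\rho=\limsup\ell(z^j)\) does not depend on \(t_1\). Finally,
\[
\norm{e_z}|\zeta_j-1|\le\lVert\xi^j-\hat\xi_1(t_j)\rVert+o(1),
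\]
and Lemma~\ref{lem: tracking} gives \eqref{eqn: amplitude}.
\end{proof}

\section{Proof of Lemma~\ref{lem: five}}\label{app: five}
For \(\beta\ge0\), let \(\Sc_\beta\) be the set of \(C^2\) functions \(F\) such that \(F^{(k)}(t)=O(t^{-\beta-k}(\ln t)^C)\) for \(k=0,1,2\) and some \(C\). The product of elements of \(\Sc_\beta\) and \(\Sc_{\beta'}\) lies in \(\Sc_{\beta+\beta'}\). If \(F\in\Sc_{1/3}\) is scalar, then \(1/(1+F)\in\Sc_0\). Elements of \(\Sc_0\) have negligible second derivatives. Elements of \(\Sc_{1/3}\) also tend to zero and have negligible first derivatives.

The next lemma is used here and in Appendix~\ref{app: slowdown}.

\begin{lemma}\label{lem: block}
Let \(\kappa\in\R\), \(\chi\in[0,2]\), and \(s,\omega\in\Sc_0\) with \(|s|\le1\). With \(p(x)=(1,\frac12x^2,x)\), define
\begin{gather*}
u=t^{1/3}+\kappa,\quad x_0=1/u,\quad x_\pm=1/(u\pm\omega),\\
a_\pm=(1\pm s)p(x_\pm),\quad b_\pm=x_\pm a_\pm,\quad c=\chi p(x_0).
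\end{gather*}
Then \(x_0\), \(x_\pm\), \(b_\pm\), \(a_\pm-(1\pm s,0,0)\), and \(c-(\chi,0,0)\) lie in \(\Sc_{1/3}\). For large \(t\), the points \(a_\pm,b_\pm,c\) lie in \(\U\), and
\begin{equation}\label{eqn: normals}
\begin{aligned}
-(\tfrac14x_\pm^2,\ \tfrac12,\ -\tfrac12x_\pm)&\in N_\U(a_\pm),\\
-(\tfrac12x_\pm,\ u\pm\omega,\ -1)&\in N_\U(b_\pm),\\
-(\tfrac12x_0,\ u,\ -1)&\in N_\U(c).
\end{aligned}
\end{equation}
Moreover,
\begin{equation}\label{eqn: expansions}
\begin{gathered}
x_\pm^2\simeq x_0^2\mp\frac{2\omega}t,\qquad [b_\pm]_2\simeq\frac{1\pm s}{2t},\\
[c]_2\simeq\frac\chi2t^{-2/3}-\frac{\chi\kappa}t.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
We have \(x_\pm=t^{-1/3}/(1+(\kappa\pm\omega)t^{-1/3})\), and the same formula with \(\omega=0\) gives \(x_0\). This proves the claims about \(\Sc_{1/3}\). Expanding gives
\[
x_\pm^2\simeq t^{-2/3}-2(\kappa\pm\omega)/t,\qquad x_\pm^3\simeq1/t,
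\]
with errors \(O(t^{-4/3}(\ln t)^C)\). This proves \eqref{eqn: expansions}.

For \(0<x\le1\), the vector \(p(x)\) satisfies the cone inequality with equality and has norm \(1+\frac12x^2\le\frac32\). Hence the five points lie in \(\U\) for large \(t\). Let \(p^*(x)=(\frac12x,\frac1x,-1)\). For every \(a\in\U\),
\[
\langle p^*(x),a\rangle\ge\sqrt{2[a]_1[a]_2}-[a]_3\ge0,
\]
while \(\langle p^*(x),p(x)\rangle=0\). Thus \(-p^*(x)\) is normal to \(\U\) at every multiple of \(p(x)\) in \(\U\). The vectors in \eqref{eqn: normals} are \(-\frac12x_\pm p^*(x_\pm)\), \(-p^*(x_\pm)\), and \(-p^*(x_0)\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: five}]
Let \(s+\ii\omega=\zeta\exp(\frac\ii2\ln t)\), so that
\[
s'=-\frac\omega{2t},\qquad\omega'=\frac s{2t}.
\]
Define \(\hat z_\zeta\) by Lemma~\ref{lem: block} with \(\kappa=\frac12\) and \(\chi=2\). To the six unscaled equations in \eqref{opt: five}, assign the multipliers
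\[
u,\quad\omega,\quad\tfrac12x_+,\quad\tfrac12x_-,\quad\tfrac14x_0^2,\quad\tfrac12x_0.
\]
Define \(\hat v_\zeta\) by multiplying them by the row norms \(\sqrt3,\sqrt2,\sqrt2,\sqrt2,\sqrt2,1\).

First we check \eqref{eqn: primal flow}. In the blocks \(b_\pm\) and \(c\), the vector \(-q-H^\top\hat v\) equals the normal in \eqref{eqn: normals}, and \(b_\pm'\simeq0\), \(c'\simeq0\). In the block \(a_\pm\), by \eqref{eqn: expansions},
\begin{align*}
\hat z'+q+H^\top\hat v&\simeq(\pm s'+\tfrac14x_0^2,\ \tfrac12,\ -\tfrac12x_\pm)\\
&\simeq(\tfrac14x_\pm^2,\ \tfrac12,\ -\tfrac12x_\pm).
\end{align*}
So \eqref{eqn: primal flow} follows from \eqref{eqn: normals}.

Second, the first two rows of \eqref{eqn: dual flow} read \(3u'\simeq Y(\hat z)\) and \(2\omega'\simeq[b_+]_2-[b_-]_2\). By \eqref{eqn: expansions},
\begin{align*}
Y(\hat z)&\simeq\tfrac1t+t^{-2/3}-\tfrac1t=3u',\\
[b_+]_2-[b_-]_2&\simeq s/t=2\omega'.
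\end{align*}
The other four equations hold exactly along \(\hat z\), and their multipliers lie in \(\Sc_{1/3}\). This proves \eqref{eqn: dual flow}.

Third, \(u''=O(t^{-5/3})\), and every other coordinate lies in \(\Sc_0\). This proves \eqref{eqn: acceleration}. The objective and the residuals lie in \(\Sc_{1/3}\), so the curves are quiet.

Finally, Lemma~\ref{lem: block} gives \eqref{eqn: five curve}. Hence Definition~\ref{def: family} holds with \(e_z=z^\star(1)-z^\star(0)\) and \(e_v=(0,\sqrt2,0,0,0,0)\).
\end{proof}

\section{Proof of Lemma~\ref{lem: slowdown}}\label{app: slowdown}
\begin{proof}
Let \((q,H,g)\) be the given data. Put \(\sigma_0(z)=q^\top z\) and \(\sigma_l(z)=[Hz-g]_l\) for \(1\le l\le m\). The new variables are \(z\in\U^N\), \(c\in\U\), and \(a^l_\pm,b^l_\pm\in\U\) for \(0\le l\le m\). The new objective is
\[
\sum_{l,\pm}\big(\tfrac12[a^l_\pm]_2-[b^l_\pm]_3\big)-[c]_3+[b^0_+]_2-[b^0_-]_2.
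\]
The new equations, which we do not rescale, are listed below. The right column gives the multiplier that we assign to each.
\[
\begin{array}{ll|l}
\sum_{l,\pm}[b^l_\pm]_2+[c]_2=0 & & u\\[2pt]
{[b^l_+]_2}-[b^l_-]_2=0 & (1\le l\le m) & \omega_l\\[2pt]
{[b^l_\pm]_1}-[a^l_\pm]_3=0 & (0\le l\le m) & \frac12x^l_\pm\\[2pt]
{[a^l_\pm]_1}\mp\sigma_l(z)=1 & (0\le l\le m) & \frac14(x^l_\pm)^2\\[2pt]
{[c]_1}=\frac23 & & \frac12x_0
\end{array}
\]
The numbers of cones and equations are as stated, and the last row has unit norm.

Let \((\hat z,\hat v)\) be a quiet approximate trajectory of the given instance. Take \(\hat z(\ln t)\) as the \(z\)-block of the new curve, and set
\[
s_l(t)=\sigma_l(\hat z(\ln t)),\quad\omega_0=1,\quad\omega_l(t)=[\hat v(\ln t)]_l\ \ (l\ge1).
\]
By \eqref{eqn: acceleration}, the given curve has bounded first and second derivatives, so all these functions lie in \(\Sc_0\). Quietness gives \(s_l\to0\) and \(s_l'\simeq0\). Define \(u,x_0,c\) and \(x^l_\pm,a^l_\pm,b^l_\pm\) by applying Lemma~\ref{lem: block} to each pair \((s_l,\omega_l)\), with \(\chi=\frac23\) and \(\kappa=\frac32(m+1)\).

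First we check \eqref{eqn: primal flow}. In each new block, the negative gradient of the Lagrangian is exactly the normal in \eqref{eqn: normals}, and the velocity is negligible. In the \(z\)-block, \eqref{eqn: expansions} shows that the gradient is
\[
\sum_{l=0}^m\frac{(x^l_-)^2-(x^l_+)^2}4\,\nabla\sigma_l\simeq\frac{q+H^\top\hat v(\ln t)}t.
\]
The velocity in this block is \(\hat z'(\ln t)/t\). Up to a negligible term, the distance to the normal cone is therefore \(1/t\) times the original distance at time \(\ln t\). Hence it is negligible.

Second, we check \eqref{eqn: dual flow}. By \eqref{eqn: expansions}, the residual of the first equation is, up to a negligible term,
\[
\frac{m+1}t+\frac13t^{-2/3}-\frac{2\kappa}{3t}=u'.
\]
For the second group, \eqref{eqn: expansions} and the original relation \eqref{eqn: dual flow} give
\[
[b^l_+]_2-[b^l_-]_2\simeq s_l/t\simeq[\hat v'(\ln t)]_l/t=\omega_l'.
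\]
The remaining equations hold exactly, and their multipliers lie in \(\Sc_{1/3}\).

Third, \(u''\simeq0\) and all other coordinates lie in \(\Sc_0\), so \eqref{eqn: acceleration} holds. The new objective and residuals lie in \(\Sc_{1/3}\), so the new curve is quiet.

Apply this construction to the three given curves. The coordinates \((z,\omega_1,\ldots,\omega_m)\) reproduce them at time \(\ln t\). The multiplier \(u\) is common to all three, and every other coordinate has a limit that does not depend on \(\zeta\). After padding \(e_z\) and \(e_v\) with zeros, we obtain a rotating family with phase \(\Phi(\ln t)\).
\end{proof}

\section{Proof of Lemma~\ref{lem: fast}}\label{app: fast}
\begin{proof}
Let \(\epsilon=\frac{1-2\vartheta}{1+\vartheta}\in(0,1)\), \(\beta=\frac{2\epsilon}{1+2\epsilon}\), and \(\beta_0=\frac\epsilon{1+\epsilon}\). For \(|s|\le1\) and \(y=(y_+,y_-,y_0)\in[0,1]^3\), define the continuous concave function
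\[
F(s,y)=\frac1\beta\sum_\pm(1\pm s)^{1-\beta}y_\pm^\beta+\frac1{\beta_0}y_0^{\beta_0}.
\]
Let \(\D\) consist of all \((s,y,x)\) with \((s,y)\) as above and \(0\le x\le F(s,y)\). This set is compact and convex, and it is semialgebraic because the exponents are rational. We minimize \(-x\) over \(\D\) subject to
\[
y_++y_-+y_0=0,\qquad y_+-y_-=0.
\]
The origin is feasible, and \(\norm{H}=\sqrt3\).

Define \(u\) and \(\Phi\) by \(u(0)=1\), \(\Phi(0)=0\), and
\[
u'=u^{-1-\epsilon}+2u^{-1-2\epsilon},\qquad\Phi'=2u^{-1-2\epsilon}.
\]
Then \(u^{2+\epsilon}\sim(2+\epsilon)t\). Hence \(u^{-2-2\epsilon}\) is negligible. Also \(\Phi\sim Ct^\vartheta\), because \(1-\frac{1+2\epsilon}{2+\epsilon}=\vartheta\).

For \(\zeta\in\{0,1,\ii\}\), let \(s+\ii\omega=\frac12\zeta\exp(\ii\Phi)\) and \(\hat v_\zeta=(u,\omega)\). Let \(\hat z_\zeta=(s,y,x)\), where
\begin{gather*}
y_\pm=(1\pm s)(u\pm\omega)^{-1-2\epsilon},\qquad y_0=u^{-1-\epsilon},\\
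x=F(s,y)=\frac1\beta\sum_\pm(1\pm s)(u\pm\omega)^{-2\epsilon}+\frac{u^{-\epsilon}}{\beta_0}.
\end{gather*}
This point lies in \(\D\) for large \(t\).

The curve \((s,\omega,u)\) has first derivative \(O(u^{-1-\epsilon})\) and second derivative \(O(u^{-2-2\epsilon})\). As functions of \((s,\omega,u)\), both \(x\) and \(y\) have first partial derivatives \(O(u^{-1-\epsilon})\) and bounded second partial derivatives. Therefore \(x'\), \(y'\), and \(\hat\xi''\) are \(O(u^{-2-2\epsilon})\). This proves \eqref{eqn: acceleration}.

The vector \((-\nabla F,1)\) is normal to \(\D\) at \(\hat z\). Direct differentiation gives \(\partial_{y_\pm}F=u\pm\omega\), \(\partial_{y_0}F=u\), and
\[
\partial_sF=\frac{(u+\omega)^{-2\epsilon}-(u-\omega)^{-2\epsilon}}{2\epsilon}\simeq-\omega\Phi'=s'.
\]
This proves \eqref{eqn: primal flow}. Next,
\[
y_++y_-+y_0\simeq u',\qquad y_+-y_-\simeq s\Phi'=\omega',
\]
with errors \(O(u^{-2-2\epsilon})\). This proves \eqref{eqn: dual flow}. Since \(x,y\to0\), Definition~\ref{def: family} holds with \(e_z=(\frac12,0,0,0,0)\) and \(e_v=(0,\frac12)\).
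\end{proof}

\section{Proof of the first statement of Theorem~\ref{thm: fast}}\label{app: rate}
\begin{proof}
After discarding one iterate, we may assume \(z^1\in\D\). Let \(R\) be the diameter of \(\D\), \(A=\alpha H\), and \(f(z)=\alpha(\frac12z^\top Pz+q^\top z)\). Assumption~\ref{asp: general} gives \(\norm{A}\le1\) and \(\norm{I-\alpha P}\le1\). Put
\[
x_j=z^{j+1}-z^j,\qquad y_j=v^{j+1}-v^j.
\]
The set \(\mathbb Y=\{Az-\alpha g-b\mid z\in\D,\ b\in\K\}\) is closed and convex. Let \(\overline y=\pi_{\mathbb Y}[0]\).

By Moreau's decomposition, \(y_j=Az^{j+1}-\alpha g-b_j\), where \(b_j=\pi_\K[v^j+Az^j-\alpha g]\) is orthogonal to \(w^{j+1}\). Thus \(y_j\in\mathbb Y\), so \(\langle\overline y,y_j-\overline y\rangle\ge0\) and
\[
E_j\coloneqq\norm{x_j}^2+\norm{y_j}^2-\norm{\overline y}^2\ge\norm{x_j}^2+\norm{y_j-\overline y}^2.
\]
By \eqref{eqn: pipg},
\begin{equation}\label{eqn: w diff}
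w^{j+2}-w^{j+1}=y_{j+1}-A(x_{j+1}-x_j).
\end{equation}
It therefore suffices to prove \(E_j=O(1/j)\), which also shows that \(\overline w=\overline y\). From \eqref{eqn: averaged},
\begin{equation}\label{eqn: decrease}
\norm{x_{j+1}-x_j}^2\le\tfrac\gamma{1-\gamma}(E_j-E_{j+1}).
\end{equation}

Define \(L_j=f(z^{j+1})+\langle w^{j+1},y_j-\overline y\rangle\). For \(z\in\D\), the projection defining \(z^{j+1}\) gives
\[
\langle(I-\alpha P)x_j+\nabla f(z^{j+1})+A^\top w^{j+1},z-z^{j+1}\rangle\ge0.
\]
Let \(y=Az-\alpha g-b\) with \(b\in\K\). Convexity of \(f\) and \(\langle w^{j+1},b\rangle\le0=\langle w^{j+1},b_j\rangle\) yield
\begin{equation}\label{eqn: lagrangian}
L_j\le f(z)+\langle w^{j+1},y-\overline y\rangle+\norm{x_j}\norm{z-z^{j+1}}.
\end{equation}

First we bound \(L_j\). Taking \(y=\overline y\) in \eqref{eqn: lagrangian} shows that \(L_j\) is bounded above. With \(r^j=v^j-(j-1)\overline y\), we also have
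\begin{align*}
\langle w^{j+1},y_j-\overline y\rangle&\ge\langle r^{j+1}-Ax_j,r^{j+1}-r^j\rangle\\
&\ge\tfrac12\big(\norm{r^{j+1}}^2-\norm{r^j}^2-R^2\big).
\end{align*}
Hence there is \(B>0\) such that \(L_k\le B\) and \(\sum_{j\le k}L_j\ge-kB\) for all \(k\). It follows that \(\sum_{j=k+1}^{2k}L_j\ge-3kB\), so \(L_l\ge-3B\) for some \(l\) with \(k<l\le2k\).

Second, take \((z,y)=(z^{j+2},y_{j+1})\) in \eqref{eqn: lagrangian}. Using \eqref{eqn: w diff} and completing the square,
\begin{align*}
&L_{j+1}-L_j+\norm{x_j}\norm{x_{j+1}}\\
&\quad\ge\langle y_{j+1}-A(x_{j+1}-x_j),y_{j+1}-\overline y\rangle\\
&\quad\ge\tfrac12\big(\norm{y_{j+1}}^2-\norm{\overline y}^2-\norm{x_{j+1}-x_j}^2\big).
\end{align*}
Therefore \(L_{j+1}-L_j\ge\frac12E_{j+1}-2\norm{x_j}^2-2\norm{x_{j+1}}^2\). Sum this over \(l\le j<4k\). There are at least \(2k\) terms and \(E_j\) is nonincreasing, so
\[
kE_{4k}\le4B+4\sum_{j=k}^{4k}\norm{x_j}^2.
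\]

Third, summation by parts, the Cauchy-Schwarz inequality, and \eqref{eqn: decrease} give
\begin{align*}
\sum_{j=k}^{4k}\norm{x_j}^2&=\langle x_{4k},z^{4k+1}-z^k\rangle\\
&\quad-\sum_{j=k}^{4k-1}\langle x_{j+1}-x_j,z^{j+1}-z^k\rangle\\
&\le R^2+R\sqrt{\tfrac{3\gamma}{1-\gamma}kE_k}.
\end{align*}
Combining the last two bounds gives \(4kE_{4k}\le C(1+\sqrt{kE_k})\), with \(C\) independent of \(k\). Hence \(kE_k\) is bounded along the powers of \(4\). Since \(E_k\) is nonincreasing, \(E_k=O(1/k)\).
\end{proof}

\end{document}
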